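# Saddle Points and Proper Pareto Points in Piecewise Smooth Multiple Objective Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pareto points of nonconvex multiple objective programs are known to yield saddle points of a quadratic augmented Lagrangian when a stability condition holds at the point in question. We determine how often this condition can fail. We consider programs with $Q$ objectives and $n\ge Q\ge2$ variables whose data are piecewise of class $C^s$, $s>2$, whose constraints admit a local error bound, and whose objectives are bounded below with bounded joint level sets on the feasible set. Proper Pareto optimality is shown to be equivalent to the saddle point property outside a set of objective vectors of Hausdorff dimension at most $Q-2+2(n-Q+1)/s+1/(s-1)$. This bound, truncated at $Q-1$, is attained for all such $n$, $Q$ and $s$. No stability, second order or genericity assumption is made, and the data are not perturbed.

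**AMS Subject Classification:** 90C29, 90C26, 28A78

**Key words:** Augmented Lagrangian functions, Hausdorff dimension, Multiple objective programs, Proper Pareto points, Saddle points

## 1. Introduction

For convex multiple objective programs, van Rooyen et al. [16] characterized Pareto points by saddle points without a constraint qualification. Ehrgott and Wiecek [8] obtained a characterization for nonconvex programs by combining the scalarization of Charnes and Cooper [3] with Rockafellar's augmented Lagrangian [13]. Their result, [8, Theorem 5], requires a quadratic growth condition and stability of degree 2. The first requirement is mild. The second asks that an optimal value function be supported from below by a $C^2$ function, and it is imposed separately at each Pareto point.

Later work on augmented Lagrange multipliers also proceeds point by point. Shapiro and Sun [14] used second order conditions, and Dolgopolik [5, 6] reduced the existence of global saddle points to local conditions at the optimal solutions. In the multiple objective setting, Huang and Yang [10] related proper efficiency to stability and exact penalization, and Lalitha and Arora [11] studied efficient points that have proximal normals.

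Another line of research shows that regularity is typical. Spingarn and Rockafellar [15] proved that strong second order conditions hold for almost all members of suitably parameterized families of smooth programs. Drusvyatskiy et al. [7] proved results of this kind for semialgebraic problems. In the form needed for saddle points, these results perturb the objective or the constraints, so they do not describe the Pareto set of one given program. Closest to our method is Yomdin's approximation of smooth maps by semialgebraic ones [18, 20], which he also applied to almost everywhere differentiability of maxima of smooth families. The purpose of this article is to dispense with the stability assumption for a fixed program, and to find the exact worst-case dimension of the set on which the characterization then fails.

We study the program

$$\min\ \Phi(x)=(\Phi^1(x),\dots,\Phi^Q(x))\quad\text{subject to}\quad x\in F:=\{x\in\mathbb R^n: f^j(x)\le0,\ j\in\mathcal P\},\tag{MOP}$$

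where $\mathcal P$ is finite and $2\le Q\le n$. Throughout, $|\cdot|$ is the maximum norm, $e=(1,\dots,1)$, $z^+$ and $z^-$ are the positive and negative parts of a vector $z$, and

$$m:=Q-1,\qquad d:=n-Q+1 .$$

A point $x^*\in F$ is a *weak Pareto point* if no $x\in F$ satisfies $\Phi^q(x)<\Phi^q(x^*)$ for all $q$. It is a *proper Pareto point* in the sense of Geoffrion [9] if there is an $M$ such that

$$|z|\le M|z^+|\qquad\text{for all } z\in\Phi(F)-\Phi(x^*).\tag{1}$$

The scalarization of [3] minimizes $\sum_q\Phi^q(x)$ over $x\in F$ subject to $\Phi(x)\le\Phi(x^*)$. With $z=\Phi(x)-\Phi(x^*)$, its augmented Lagrangian is

$$L_a(x,y,r)=\sum_q\Phi^q(x)+\sum_q\Big[y_q\max\Big\{z_q,\frac{-y_q}{2r}\Big\}+r\max\Big\{z_q,\frac{-y_q}{2r}\Big\}^2\Big].$$

We say that $x^*$ *yields a saddle point* if there are $y^*\in\mathbb R^Q$ and $r^*>0$ with

$$L_a(x^*,y,r)\le L_a(x^*,y^*,r^*)\le L_a(x,y^*,r^*)\qquad\text{for all }x\in F,\ y\in\mathbb R^Q,\ r>0.\tag{2}$$

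Our main result concerns piecewise $C^s$ programs, $s>2$, with a local error bound and with objectives that are bounded below and jointly level-bounded (Assumptions 1–3). For these programs, (1) and (2) are equivalent unless $\Phi(x^*)$ lies in a set of Hausdorff dimension at most $Q-2+\gamma(s)$, where

$$\gamma(s):=\frac{2d}{s}+\frac1{s-1}.$$

We also show that $\min\{1,\gamma(s)\}$ is the exact worst-case excess over $Q-2$. This is larger than the number $(d+1)/s$ that the Morse–Sard theorem would suggest. To our knowledge, neither the bound nor its sharpness was known.

In Section 2 we state the assumptions and express (2) in the objective space. Section 3 contains three counting lemmas. The upper bound is proved in Section 4 and its sharpness in Section 5. Section 6 concludes the paper.

## 2. Saddle Points and Proper Pareto Points

Write $s=k_0+\alpha$ with $k_0$ an integer and $0<\alpha\le1$. A function is of class $C^s$ if its derivatives of order $k_0$ are locally Hölder continuous with exponent $\alpha$. A function on $\mathbb R^n$ is *piecewise $C^s$* if it is continuous and agrees at each point with one of finitely many $C^s$ functions on $\mathbb R^n$, called its *selections*. This class is closed under sums, maxima and minima.

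**ASSUMPTION 1.** The functions $\Phi^q$ and $f^j$ are piecewise $C^s$, where $s>2$.

**ASSUMPTION 2.** Every point of $F$ has a neighbourhood on which $\operatorname{dist}(x,F)\le\kappa\max_j\{0,f^j(x)\}$ for some constant $\kappa$.

**ASSUMPTION 3.** The objectives are bounded below on $F$, and $\{x\in F:\Phi(x)\le\tau e\}$ is bounded for every $\tau$.

Assumption 2 holds for linear constraints, and for smooth constraints satisfying the Mangasarian–Fromovitz condition. Assumption 3 holds for continuous objectives on a compact set.

The first lemma adapts Rockafellar's description of augmented multipliers [13] to (MOP); compare [10, 11].

**LEMMA 1.** *Let the objectives be bounded below on $F$. A point $x^*\in F$ yields a saddle point if and only if it is a proper Pareto point and there are $\lambda\in\mathbb R^Q$ with positive components and $c\ge0$ such that*

$$\lambda\cdot z+c|z|^2\ge0\qquad\text{for all }z\in\Phi(F)-\Phi(x^*).\tag{3}$$

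*Proof.* The $q$th bracket in $L_a$ equals $\min_{u_q\ge z_q}(y_qu_q+ru_q^2)$. Hence $L_a(x^*,y,r)\le\sum_q\Phi^q(x^*)$, with equality exactly when $y\ge0$. So (2) means that $y^*\ge0$ and

$$e\cdot z+y^*\cdot u+r^*\,u\cdot u\ge0\qquad\text{for all }z\in\Phi(F)-\Phi(x^*),\ u\ge z.\tag{4}$$

($\Rightarrow$) Taking $u=z$ gives (3) with $\lambda=e+y^*$. Taking $u=z^+$ gives $|z^-|\le C|z^+|$ whenever $|z^+|\le1$. Since $z^-$ is bounded, (1) follows.

($\Leftarrow$) Scale (3) so that $y^*:=\lambda-e\ge0$. If $u\ge z$, then $|z|\le M|z^+|\le M|u|$. The left side of (4) is therefore at least $\lambda\cdot z+r^*|u|^2\ge(r^*-cM^2)|u|^2$, and any $r^*>cM^2$ will do. □

Inequality (4) supports the perturbation function of the scalarization by a quadratic, so it implies stability of degree 2. For objectives that are bounded below, the Pareto points covered by [8, Theorem 5] are thus exactly those that yield saddle points, and all of them are proper. We call $\Phi(x^*)$ an *exceptional value* if $x^*$ is a proper Pareto point that does not yield a saddle point.

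## 3. Counting Cubes

We use two standard facts about semialgebraic sets; see [20, Chapters 4 and 5].

First, bounded complexity (the number and degrees of the defining polynomials) is preserved under first order definitions. A set of bounded complexity has a bounded number of connected components, each of bounded complexity.

Second, let a set of bounded complexity and dimension at most $N-1$ lie in a cube of side $\ell$ in $\mathbb R^N$. Then, for $\eta\le\ell$, it can be covered by $C(\ell/\eta)^{N-1}$ cubes of side $\eta$, where $C$ depends only on $N$ and the complexity.

Fix $\varepsilon\in(0,1)$, an integer $k\ge3/\varepsilon$, and $D\ge3$. In this section polynomials have degree at most $k$, and $N$ is $m$ or $n$. Cubes are closed, and $\ell(X)$ is the side of $X$. We write $\hat X$ for the concentric cube enlarged by the factor $3$ in $\mathbb R^m$ and by the factor $D$ in $\mathbb R^n$.

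Divide $X$ into $L^N$ equal *children* $X'$. By the second fact there is a $C_0\ge 1$, independent of $L$, such that the zero set of a nonzero polynomial meets $\hat X'$ for at most $C_0L^{N-1}$ children. Fix an integer $L\ge2$ with $C_0\le L^\varepsilon$. A set $Z$ is *spread* in $X$ if it meets $\hat X'$ for more than $C_0L^{N-1}$ children.

*Grid cubes* are the cubes of the standard grids of mesh $L^{-j}$, $j\ge0$. The finest scale is $\theta=L^{-J}$, and grid cubes of that side are called *$\theta$-cubes*. The symbols $C$ and $\lesssim$ refer to constants independent of $J$.

The first part of the next lemma is in the spirit of [19].

**LEMMA 2.**

1. *If $P$ is a polynomial and $\{|P|\le\eta\}$ is spread in $X$, then $|P|\lesssim\eta$ and $|\nabla P|\lesssim\eta/\ell(X)$ on $\hat X$.*
2. *Let $X_0$ be a grid cube, $Z$ a set, and $\ell\ge\theta$. Consider the grid cubes $X\subset X_0$ of side $\ell$ such that $Z$ meets $\hat X$ and is not spread in any grid cube $X'$ with $X\subsetneq X'\subset X_0$. Their number is at most $\theta^{-\varepsilon}(\ell(X_0)/\ell)^{N-1}$.*

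*Proof.* 1. Rescale $X$ to the unit cube, and fix a collection of more than $C_0L^{N-1}$ children. The function $P\mapsto\max_{X'}\min_{\hat X'}|P|$, with the maximum taken over this collection, is continuous, positively homogeneous and positive for $P\ne0$. It therefore dominates a positive multiple of any norm on the polynomials. There are only finitely many collections.

2. After $j\le J$ subdivisions there are at most $(C_0L^{N-1})^j$ such cubes, and $C_0^j\le\theta^{-\varepsilon}$. □

**LEMMA 3.** *Let $g:\mathbb R^m\to\mathbb R$ be semialgebraic, with bounded complexity and bounded Lipschitz constant. Let $I_0$ be a grid cube of side $\delta$, and let $\theta\le\ell\le\delta$. For all but $C\theta^{-\varepsilon}(\delta/\ell)^{m-1}$ of the grid cubes $I\subset I_0$ of side $\ell$, there is a polynomial $h$ with $|g-h|\le C\theta^3$ on $\hat I$.*

*Proof.* Put $\eta=\ell\theta^{-\varepsilon}$. If $\eta>\delta$, the stated number bounds the total number of cubes. So let $\eta\le\delta$.

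For each derivative $\partial^\beta$ of order $k$ and each sign, consider the set of points near which $g$ is $C^k$ and at which $\pm\partial^\beta g>C'\eta^{1-k}$. For a large constant $C'$ this set contains no cube of side $\eta$. Indeed, on such a cube the corresponding finite difference with step $\eta/k$ would exceed $C'k^{-k}\eta$ in absolute value, while the Lipschitz condition bounds it by $C\eta$. Every point of the set is therefore within $\eta$ of its boundary.

Let $\Sigma$ be the union of these boundaries and of the set where $g$ is not $C^k$. It has bounded complexity and dimension at most $m-1$. Hence $\hat I$ comes within $\eta$ of $\Sigma$ for at most

$$C(\delta/\eta)^{m-1}(\eta/\ell)^m=C\theta^{-\varepsilon}(\delta/\ell)^{m-1}$$

cubes $I$. On the other cubes, Taylor's formula has error at most $C(\ell/\eta)^k\le C\theta^3$. □

We next need to control a lower envelope of many functions, each known only up to an error in its slope. The following lemma plays the role that Davenport–Schinzel bounds [4] play for envelopes of exact polynomials.

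Let $p:\mathbb R^m\to\mathbb R$ and $\rho>0$. A *patch* $(I,h)$ consists of a grid cube $I$ with $\ell(I)\ge\theta$ and a polynomial $h$. Its *weight* is $(\ell(I)/\theta)^{m-1}$, and its *contact set* is

$$A_\rho(I,h):=\{u\in\hat I:\ (p-h)(v)\le(p-h)(u)+\rho(|v-u|+\theta)\ \text{ for all }v\in\hat I\}.$$

For $I'\subset I$ we have $A_\rho(I,h)\cap\hat I'\subset A_\rho(I',h)$. A family of patches *covers* a $\theta$-cube $E$ if every $u\in\hat E$ lies in the contact set of a member $(I,h)$ with $I\supset E$.

**LEMMA 4.** *Let a finite family of patches have total weight $w$. For all but $C(J+1)^2\theta^{-2\varepsilon}w$ of the cubes $E$ that it covers, there is a polynomial $h$ with $|p-h|\le C\rho\theta$ on $\hat E$.*

*Proof.* We begin with an observation, valid for every $\rho$.

$(*)$ *If there are more than $C_0L^{m-1}$ children $I'$ of $I$ such that $\hat I'$ meets both $A_\rho(I,h_1)$ and $A_\rho(I,h_2)$, then $|\nabla(h_1-h_2)|\lesssim\rho$ on $\hat I$.*

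To see this, add constants so that $\sup_{\hat I}(p-h_i)=0$. Then $p-h_i\ge-4\rho\ell(I)$ on $A_\rho(I,h_i)$. So $h_1-h_2\le4\rho\ell(I)$ on the first contact set, and $h_1-h_2\ge-4\rho\ell(I)$ on the second. Each of the cubes $\hat I'$ thus contains a point where $|h_1-h_2|\le4\rho\ell(I)$, and Lemma 2 applies.

Now replace each patch $(I,h)$ by the patches $(I',h)$, where $I'$ runs over the maximal grid subcubes of $I$ of side greater than $\theta$ in which $A_\rho(I,h)$ is spread. Discard the $\theta$-cubes $E\subset I$ that lie in no such $I'$ although $\hat E$ meets $A_\rho(I,h)$. By Lemma 2, at most $\theta^{-\varepsilon}w$ cubes are discarded, and the new family has weight at most $J\theta^{-\varepsilon}w$. It covers the previously covered cubes that were not discarded.

The *pattern* of a new patch is the set of children of its cube whose enlargements meet its contact set. Every pattern has more than $C_0L^{m-1}$ members. Keep one patch for each cube and each pattern that occurs. By $(*)$, the kept patches cover the same cubes once $\rho$ is replaced by $\rho'=C\rho$. Each grid cube now carries at most $2^{L^m}$ patches.

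Consider two kept patches $(I_1,h_1)$ and $(I_2,h_2)$ with $I_1\subset I_2$. Discard the $\theta$-cubes $E\subset I_1$ such that $\hat E$ meets both contact sets and $\max_{\hat E}|\nabla(h_1-h_2)|$ exceeds the bound given by $(*)$ for $\rho'$. By $(*)$, no grid subcube of $I_1$ has more than $C_0L^{m-1}$ children containing such cubes. Their number is therefore at most $\theta^{-\varepsilon}(\ell(I_1)/\theta)^{m-1}$. Each $(I_1,h_1)$ has at most $(J+1)2^{L^m}$ partners, so the total number of discarded cubes is as claimed.

Let $E$ be a covered cube that remains. Choose a kept patch $(I_1,h_1)$ with $I_1\supset E$ whose contact set meets $\hat E$. Any $u\in\hat E$ lies in the contact set of a kept patch $(I_2,h_2)$ with $I_2\supset E$, and $|\nabla(h_1-h_2)|\lesssim\rho$ on $\hat E$. Hence

$$(p-h_1)(v)-(p-h_1)(u)\le C\rho\theta\qquad\text{for all }u,v\in\hat E.$$

So $p-h_1$ is within $C\rho\theta$ of a constant on $\hat E$. □

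## 4. Piecewise Smooth Problems

Assumptions 1–3 are in force in this section. We use two elementary properties of a continuous selection $G$ of finitely many continuous maps $G_\sigma$.

- On a connected set, any two nonempty sets $\{G=G_\sigma\}$ are joined by a chain of such sets in which consecutive members intersect.
- On a convex set, a common Lipschitz constant of the selections that occur is a Lipschitz constant of $G$.

We first remove the constraints by exact penalization. Fix $\tau$ and put

$$K=\{x\in F:\Phi(x)\le(\tau+1)e\}.$$

Let $W$ be a compact neighbourhood of $K$ on which the error bound holds with a single constant. For $x\in W$ let $\bar x$ be a nearest point of $F$. Since $\Phi$ is Lipschitz on bounded sets, for large $\kappa'$ the map $\Psi=\Phi+\kappa'\max_j\{0,f^j\}\,e$ satisfies

$$\Psi(x)\ge\Phi(\bar x)+\operatorname{dist}(x,F)\,e\qquad(x\in W).\tag{5}$$

Write vectors of $\mathbb R^Q$ as $(u,0)+te$ with $u\in\mathbb R^m$ and $t\in\mathbb R$, and let $\Psi=(U,0)+Ve$. The map $G=(U,V)$ is a continuous selection of finitely many $C^s$ maps $G_\sigma=(U_\sigma,V_\sigma)$.

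Let $\mathcal N$ be the set of values $z^0=(u^0,0)+t^0e\le\tau e$ of weak Pareto points, and let $\mathcal U$ be the set of their coordinates $u^0$. For $z^0\in\mathcal N$, (5) gives

$$V(x)-t^0+|U(x)-u^0|\ge\operatorname{dist}(x,F)\qquad(x\in W).\tag{6}$$

In particular, $\mathcal N$ is the graph of a 1-Lipschitz function on $\mathcal U$.

We use the following form of the Morse–Sard theorem [18, 12]. For a $C^s$ map $\mathbb R^n\to\mathbb R^m$, the image of the points of rank less than $m$ has Hausdorff dimension at most $m-1+(n-m+1)/s$. Let $Z_0$ be the compact set of such critical values of the maps $U_\sigma$ on $W$. Then

$$\dim Z_0\le m-1+(d+1)/s\le m-1+\gamma(s).\tag{7}$$

Fix a cube $\Omega$ whose double $2\Omega$ misses $Z_0$. The derivatives $DU_\sigma$ are uniformly surjective on a fixed neighbourhood of $\{x\in W:U_\sigma(x)\in2\Omega\}$. So we can choose $\Lambda\ge2$ such that, at the points $x$ of this neighbourhood, each $v\in\mathbb R^m$ admits a vector $\xi$ with

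$$DU_\sigma(x)\xi=v,\qquad|\xi|\le C|v|,\qquad|\nabla V_\sigma(x)\cdot\xi|\le(\Lambda-1)|v|.\tag{8}$$

Define

$$p(u):=\min_{x\in W}\{V(x)+\Lambda|u-U(x)|\}.\tag{9}$$

By (6), $p(u^0)=t^0$ for $z^0\in\mathcal N$.

**LEMMA 5.** *For all $u^0\in\mathcal U\cap\Omega$ outside a set of Hausdorff dimension at most $m-1+\gamma(s)$, there is an $a\in\mathbb R^m$ such that*

$$p(u)=p(u^0)+a\cdot(u-u^0)+O(|u-u^0|^2)\qquad(u\to u^0).\tag{10}$$

*Proof.* We build a family of patches of small weight and apply Lemma 4.

*Step 1. Parameters.* Let $x_1\in W$ with $U_\sigma(x_1)\in2\Omega$. Let the rows of a $d\times n$ matrix $B$ be an orthonormal basis of $\ker DU_\sigma(x_1)$, and put

$$\Theta(x)=(U_\sigma(x),B(x-x_1)).$$

This is a diffeomorphism on a neighbourhood of $x_1$ of uniform size, with uniform $C^s$ bounds on $\Theta$ and $\Theta^{-1}$. Choose $M_0$ and $D\ge3$ so that every small cube $X\ni x_1$ has two properties:

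- $|\Theta(x)-\Theta(x_1)|\le M_0\ell(X)$ on $X$;
- the cube $\mathcal B$ of radius $(M_0+4)\ell(X)$ about $\Theta(x_1)$ satisfies $\Theta^{-1}(\mathcal B)\subset\hat X$.

Fix $0<\varepsilon<\min\{1,s-2\}$ and $k\ge\max\{s,3/\varepsilon\}$, and choose $L$ as in Section 3. Let $J$ be large and put $\rho=\theta^{1+\varepsilon}$. Let $T$ and $\delta$ be the largest powers of $1/L$ with

$$T^{s-1}\le\rho,\qquad\delta^s\le\rho\theta .$$

Since $s>2+\varepsilon$, we have $\theta\le\delta\le T$.

Call a $\theta$-cube $E$ *relevant* if it contains a point $u^0\in\mathcal U\cap\Omega$. Call $(u,x)$ a *relevant pair* if $u\in\hat E$ for such a cube and $x$ attains the minimum in (9). Then $|u-u^0|\le2\theta$ and $p(u)\le t^0+2\Lambda\theta$. By (6),

$$(\Lambda-1)|u-U(x)|+\operatorname{dist}(x,F)\le2(\Lambda+1)\theta .$$

So $|u-U(x)|\le6\theta$ and $\Psi(x)\le z^0+C\theta e$. By (5), $\bar x\in K$. Thus $x$ is within $C\theta$ of $K$, and $U(x)\in2\Omega$. In particular, $\hat X\subset W$ for every cube $X\ni x$ of side at most $T$.

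*Step 2. Partitioning the decision space.* With $A=DU_\sigma$, define the $C^{s-1}$ vector field

$$N_\sigma=\big(\det(AA^{\mathsf T})\,\mathrm{Id}-A^{\mathsf T}\operatorname{adj}(AA^{\mathsf T})A\big)\nabla V_\sigma .$$

Where $A$ is surjective, $N_\sigma$ is $\det(AA^{\mathsf T})$ times the orthogonal projection of $\nabla V_\sigma$ on $\ker A$. Consider the finitely many sets

$$Z_{\sigma\sigma'}=\{G_\sigma=G_{\sigma'}\},\qquad Z_\sigma=\{|N_\sigma|\le C_2\rho\},$$

where $C_2$ will be fixed in Step 3. Let $X$ be a grid cube of side at most $T$ near $W$. Applying Lemma 2 to Taylor polynomials, and using $\ell(X)^{s-1}\le\rho$, we obtain

$$\begin{aligned}Z_{\sigma\sigma'}\text{ spread in }X&\ \Longrightarrow\ |D(G_\sigma-G_{\sigma'})|\lesssim\rho\ \text{ on }\hat X,\\ Z_\sigma\text{ spread in }X&\ \Longrightarrow\ |N_\sigma|\lesssim\rho\ \text{ on }\hat X.\end{aligned}\tag{11}$$

The first constant does not depend on $C_2$.

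Call $X$ *resolved* if each of these sets either misses $\hat X$ or is spread in a grid cube of side at most $T$ containing $X$. Start with the grid cubes of side $T$ that meet $W$, and subdivide each cube until it is resolved or has side $\delta$. There are $O(T^{-n})$ initial cubes. By Lemma 2, the number of final cubes of side $\ell$ is

$$\lesssim\theta^{-\varepsilon}T^{-1}\ell^{1-n}.\tag{12}$$

We only consider final cubes that contain the point $x$ of some relevant pair.

*Step 3. Resolved cubes.* Let $X$ be resolved, of side $\ell$. Choose a relevant pair $(u_1,x_1)$ with $x_1\in X$, and choose $\sigma$ with $G(x_1)=G_\sigma(x_1)$. By (11) and the two properties of selections,

$$G-G_\sigma\ \text{ is }C_1\rho\text{-Lipschitz on }\hat X,\tag{13}$$

where $C_1$ does not depend on $C_2$.

Let $(u,x)$ be any relevant pair with $x\in X$. In (9), move $x$ in the direction $\xi$ given by (8) for $v=u-U(x)$. Minimality and (13) yield

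$$0\le(\Lambda-1)|v|-\Lambda|v|+C\rho|v|.$$

Hence $U(x)=u$. Moving $x$ in the directions $\xi\in\ker DU_\sigma(x)$ gives $|\nabla V_\sigma(x)\cdot\xi|\le(1+\Lambda)C_1\rho|\xi|$. This bounds $|N_\sigma(x)|/\rho$ by a constant, which we take as $C_2$. Thus $Z_\sigma$ meets $\hat X$. Since $X$ is resolved, (11) gives $|N_\sigma|\lesssim\rho$ on $\hat X$.

Put $\varphi=V_\sigma\circ\Theta^{-1}$, a function of $(u,\zeta)\in\mathcal B\subset\mathbb R^m\times\mathbb R^d$. The bound on $N_\sigma$ gives $|\nabla_\zeta\varphi|\lesssim\rho$. Let $P$ be the Taylor polynomial of $\varphi$ of degree $k_0$ at the centre of $\mathcal B$, and let $h(u)=P(u,0)$.

On $\mathcal B$ we have $|\nabla(\varphi-P)|\lesssim\ell^{s-1}\le\rho$, and so $|\nabla_\zeta P|\lesssim\rho$. Markov's inequality gives $|\nabla_u\nabla_\zeta P|\lesssim\rho/\ell$. Consequently

$$|\nabla_u\varphi(u,\zeta)-\nabla h(u)|\lesssim\rho\qquad\text{on }\mathcal B,\tag{14}$$

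and the second derivatives of $h$ are bounded there.

For the relevant pair $(u,x)$ write $\Theta(x)=(\tilde u,\zeta)$. By (13), $|\tilde u-u|\lesssim\rho\ell$. Given $v$ with $|v-u|\le3\ell$, put $x'=\Theta^{-1}(\tilde u+v-u,\zeta)\in\hat X$. Then $|x'-x|\lesssim|v-u|$, and (13) gives $|U(x')-v|\lesssim\rho|v-u|$. Using $x'$ in (9), together with (13) and (14), we get

$$p(v)-p(u)\le\varphi(\tilde u+v-u,\zeta)-\varphi(\tilde u,\zeta)+C\rho|v-u|\le h(v)-h(u)+C'\rho|v-u|.$$

Therefore $u\in A_{C'\rho}(I,h)$ for every grid cube $I$ of side $\ell$ with $u\in\hat I$. Since $|u-U(x_1)|\lesssim\ell$, only a bounded number of cubes $I$ occur. We assign these patches to $X$. Their total weight is $\lesssim(\ell/\theta)^{m-1}$.

*Step 4. Unresolved cubes.* Such a cube $X$ has side $\delta$. Let $P_\sigma$ be Taylor polynomials with $|G_\sigma-P_\sigma|\le C_3\delta^s$ on $X$. Partition $X$ according to which of the inequalities $|P_\sigma-P_{\sigma'}|\le2C_3\delta^s$ hold, and split the parts into connected components.

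On a component, consecutive members of a chain of selections satisfy their inequality at one point, hence everywhere. So $G$ is within $C\delta^s$ of a single $P_\sigma$ on each component. This gives a semialgebraic map $(\tilde U,\tilde V)$ of bounded complexity that is within $C\delta^s$ of $G$ on $X$. The function

$$g(u)=\inf_{x\in X}\{\tilde V(x)+\Lambda|u-\tilde U(x)|\}$$

is $\Lambda$-Lipschitz and semialgebraic of bounded complexity. We have $p\le g+C\rho\theta$ everywhere, and $p(u)\ge g(u)-C\rho\theta$ for relevant pairs $(u,x)$ with $x\in X$.

Apply Lemma 3 to $g$ on the boundedly many grid cubes of side $\delta$ within distance $7\delta$ of $U(X)$. Call a grid subcube $I$ of side at least $\theta$ *good* if it admits a polynomial $h$ as in that lemma. Assign to $X$ the patches $(I,h)$ with $I$ a maximal good cube, and discard the $\theta$-cubes that are not good.

A maximal good cube either has side $\delta$ or has a parent that is not good. Hence the total weight of these patches and the number of discarded cubes are both

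$$\lesssim(J+1)\theta^{-\varepsilon}(\delta/\theta)^{m-1}.$$

Let $(u,x)$ be a relevant pair with $x\in X$ and $u\in\hat E$, where $E$ is not discarded. Then $E$ lies in a maximal good cube $I$. Since $\theta^3\le\rho\theta$, we have $p-h\le C\rho\theta$ on $\hat I$ and $(p-h)(u)\ge-C\rho\theta$. So $u\in A_{C'\rho}(I,h)$.

*Step 5. Counting.* With $C'\rho$ in place of $\rho$, the patches of Steps 3 and 4 cover every relevant cube that was not discarded. By (12), their total weight and the number of discarded cubes are

$$\lesssim(J+1)\,\theta^{-2\varepsilon}\,T^{-1}\delta^{-d}\,\theta^{1-m}.$$

Moreover $T^{-1}\delta^{-d}\lesssim\theta^{-\gamma(s)-(d+1)\varepsilon}$. Put $\beta=m-1+\gamma(s)+(d+6)\varepsilon$. By Lemma 4, for all but $C\theta^{-\beta}$ relevant cubes $E$, the function $p$ is within $C\theta^{2+\varepsilon}$ of a polynomial on $\hat E$.

The points lying in one of the excluded cubes for infinitely many $J$ form a set of Hausdorff dimension at most $\beta$. At any other $u^0\in\mathcal U\cap\Omega$ there are, for all large $J$, polynomials $h_J$ of degree at most $k$ with

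$$|p(u)-h_J(u)|\le CL^{-J(2+\varepsilon)}\qquad\text{for }|u-u^0|\le L^{-J}.$$

We conclude by Campanato's argument [2]. The Taylor coefficients of order $i$ of $h_{J+1}-h_J$ at $u^0$ are $O(L^{-J(2+\varepsilon-i)})$. For $i\le2$, the coefficients of $h_J$ therefore converge with an error of this order. For $i\ge3$, they are themselves of this order. This proves (10) at $u^0$. The set where (10) fails does not depend on $\varepsilon$, and we let $\varepsilon\to0$. □

We can now characterize proper Pareto points without a stability assumption.

**THEOREM 1.** *Let $2\le Q\le n$, and let Assumptions 1–3 hold. There is a set $S\subset\mathbb R^Q$ with*

$$\dim S\le Q-2+\min\Big\{1,\ \frac{2(n-Q+1)}{s}+\frac1{s-1}\Big\}$$

*such that the following statements hold for every $x^*\in F$ with $\Phi(x^*)\notin S$:*

1. *If $x^*$ is a weak Pareto point, then (3) holds for some $c\ge0$ and some $\lambda\ge0$ with $\lambda\cdot e=1$.*
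2. *The point $x^*$ is a proper Pareto point if and only if it yields a saddle point of $L_a$.*

*Proof.* For each integer $\tau$, cover $\mathbb R^m\setminus Z_0$ by countably many cubes $\Omega$ as above. Let $S$ consist of the points of the sets $\mathcal N$ whose coordinate $u^0$ lies in $Z_0$ or in one of the sets excluded in Lemma 5. Each $\mathcal N$ is a Lipschitz graph over a subset of $\mathbb R^m$, so (7) and Lemma 5 give the bound on $\dim S$.

1. Let $z^0=\Phi(x^*)\notin S$ be the value of a weak Pareto point. Then (10) holds for suitable $\tau$ and $\Omega$. Put $\lambda=(-a,\,1+\sum_q a_q)$, so that $\lambda\cdot e=1$ and

$$\lambda\cdot\big((u,0)+te-z^0\big)=t-t^0-a\cdot(u-u^0).$$

If $x\in F$ and $z=\Phi(x)-z^0$ is small, then $x\in K$ and $V(x)\ge p(U(x))$. So (10) gives (3) for small $z$. Increasing $c$ gives it for all $z$.

By (5) and (9), every vector $(u,0)+te$ with $t\ge p(u)$ lies in $\Phi(F)+\mathbb R^Q_+$. Hence (10) implies

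$$\lambda\cdot\zeta>0\ \Longrightarrow\ z^0+\mu\zeta\in\Phi(F)+\mathbb R^Q_+\quad\text{for small }\mu>0.\tag{15}$$

Let $e_q$ be the $q$th unit vector. If $\lambda_q<0$, then (15) with $\zeta=-e_q-\eta e$ and small $\eta>0$ contradicts weak Pareto optimality. Thus $\lambda\ge0$.

2. Let $x^*$ be proper, and suppose $\lambda_q=0$. Then (15) with $\zeta=-e_q+\eta e$ produces $z\in\Phi(F)-z^0$ with $|z|\ge\mu(1-\eta)$ and $|z^+|\le\mu\eta$. For small $\eta>0$ this contradicts (1). So all components of $\lambda$ are positive, and Lemma 1 provides a saddle point. The converse is contained in Lemma 1. □

The equation $\gamma(s)=1$ has the unique solution

$$s_*:=d+1+\sqrt{d^2+1}$$

in $(2,\infty)$. The set of exceptional values is defined without reference to $s$, which gives the following consequences.

**COROLLARY 1.** *Let $2\le Q\le n$, and let Assumptions 1–3 hold.*

1. *If $s>s_*$, the exceptional values have zero $(Q-1)$-dimensional Hausdorff measure.*
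2. *If the selections are of class $C^\infty$, the exceptional values have Hausdorff dimension at most $Q-2$.*

## 5. Sharpness of the Bound

Write $x=(u,\xi)\in\mathbb R^m\times\mathbb R^d$ and $Hu=(u_1,\dots,u_m,-\sum_iu_i)$. We consider programs of the form

$$\min\ \Phi(x)=Hu+\phi(u_1,\xi)\,e\qquad\text{subject to }x\in[0,1]^n,\tag{16}$$

where $\phi$ is continuous, $\phi(\cdot,0)=0$, and $\phi$ is Lipschitz in $u_1$ with constant $1/(2m)$. Assumptions 2 and 3 hold for these programs.

**LEMMA 6.** *Let $u^*\in(0,1)^m$ satisfy $\phi(u_1^*,\xi)\ge0$ for all $\xi\in[0,1]^d$. Suppose there are points $(v_i,\xi_i)\in[0,1]^{1+d}$ such that $\phi_i:=\phi(v_i,\xi_i)<0$, $v_i\to u_1^*$ and $|v_i-u_1^*|^2/\phi_i\to0$. Then $Hu^*$ is an exceptional value of (16).*

*Proof.* Let $x^*=(u^*,0)$ and $b=H(u-u^*)$, so that $z=\Phi(x)-\Phi(x^*)=b+\phi e$. The components of $b$ sum to zero, so $\max_qb_q\ge|b|/m$. Also $\phi\ge-|b|/(2m)$. Hence $|z^+|\ge|b|/(2m)$ and $|z^-|\le2|b|$, and $x^*$ is proper.

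Suppose (3) holds with $\lambda\cdot e=1$. Testing it at the points $(u,0)$ near $x^*$ shows that $\lambda\cdot H=0$. Testing it at $(v_i,u_2^*,\dots,u_m^*,\xi_i)$ then gives

$$0\le\phi_i+2c\big(|v_i-u_1^*|^2+\phi_i^2\big).$$

This is false for large $i$, because $|\phi_i|\le|v_i-u_1^*|/(2m)\to0$. Now apply Lemma 1. □

The next construction combines a rapid oscillation in $u_1$ with a function of Whitney type [17] in $\xi$. These two ingredients produce the terms $1/(s-1)$ and $2d/s$ of $\gamma(s)$.

**THEOREM 2.** *Let $2\le Q\le n$ and $s>2$. There is a program on $[0,1]^n$, each of whose objectives is the maximum of two $C^s$ functions, whose exceptional values have Hausdorff dimension exactly $Q-2+\min\{1,\gamma(s)\}$. If $s<s_*$, the program can be chosen so that they have positive $(Q-1)$-dimensional Hausdorff measure.*

*Proof.* Theorem 1 gives the upper bound. Since $s_*>2d+1$, an example for a larger $s$ below $s_*$ also serves for $s\le2d$. We may therefore assume $s>2d$. Choose numbers $s_\nu>s$ decreasing to $s$, with $s_\nu<s_*$ if $s<s_*$. We take

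$$\phi=|w|+\psi,\qquad w=\sum_\nu w_\nu,\qquad\psi=\sum_\nu\psi_\nu$$

in (16), with the terms constructed below.

Fix a smooth 1-periodic function $\Gamma$ that satisfies $\Gamma(v)=v$ on $[0,\frac12]$ and has no critical value in $[0,\frac12]$. For $\nu\ge1$ let $R_\nu=[4^{-\nu},2\cdot4^{-\nu}]^d$. Choose smooth cutoff functions $\chi_\nu$, equal to 1 on $R_\nu$, with disjoint supports in $(0,1)^d$.

*Stage $\nu$.* For a large integer $N=N_\nu$ put

$$a=\Big\lfloor\frac N{s_\nu-1}\Big\rfloor,\qquad b=\Big\lceil\frac{2N}{s_\nu}\Big\rceil,\qquad n_i=\max\Big\{a+1+i,\ \Big\lceil\frac{s_\nu i}d\Big\rceil-N\Big\}\quad(i\ge1).$$

The integers $n_i$ increase strictly. We keep only the indices with $n_i\le N$, and these satisfy $i\le db$. For $a<j\le N$,

$$\#\{i:n_i\le j\}=\min\{j-a-1,\ \lfloor d(j+N)/s_\nu\rfloor\}.\tag{17}$$

In $[4^{-\nu},2\cdot4^{-\nu}]$ carry out the Cantor construction in which each interval is replaced by its two end intervals, those of generation $j$ having length $4^{-\nu}2^{-j}/(j+1)$. The gaps in generation $j$ are at least $c_\nu2^{-j}j^{-2}$. So there is a smooth function $\beta_j$, equal to 0 on the left intervals and to 1 on the right intervals of generation $j$, with $C^s$ norm at most $C_\nu(j^22^j)^s$.

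Products of $d$ intervals of generation $b$ are called *cells*. With $j(i)=\lceil i/d\rceil$, define

$$g(\xi)=\sum_i2^{-n_i}\,\beta_{j(i)}\big(\xi_{i-d(j(i)-1)}\big).$$

This function is constant on each cell. Its values on the cells are exactly the subset sums of the numbers $2^{-n_i}$. They are multiples of $2^{-N}$ lying in $[0,2^{-a-1})$.

Let $\omega$ be a sum of rescaled copies of a fixed bump function with values in $[0,1]$, one supported in each cell and equal to 1 at its centre. Put

$$w_\nu=2^{3\nu-N}\chi_\nu(\xi)\big(2^{-a}\Gamma(2^au_1)-g(\xi)\big),\qquad\psi_\nu=-2^{\nu-2N}\omega(\xi).$$

Since $i/d\le(N+n_i)/s_\nu$, the $C^s$ norms of $w_\nu$ and $\psi_\nu$ are at most

$$C_\nu\Big(2^{-N+a(s-1)}+N^{2s+1}2^{-N(1-s/s_\nu)}+2^{-2N}(b2^b)^s\Big).$$

This tends to zero as $N\to\infty$, because $s_\nu>s$. Choose $N_\nu$ so large that both norms are at most $2^{-\nu}/(2m)$ and that $a=a_\nu\ge\nu(N_{\nu-1}+4)$, where $N_0=0$. Then $w$ and $\psi$ are of class $C^s$, and $\phi=\max\{\psi+w,\psi-w\}$ has the properties required in (16).

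*Two properties of $\phi$.* First, $\phi(u_1,\xi)<0$ is possible only if $\xi$ lies in a cell of some stage $\nu$ and

$$|2^{-a}\Gamma(2^au_1)-g(\xi)|<2^{-N-2\nu}.\tag{18}$$

Second, call $u_1\in(0,1)$ *$\nu$-admissible* if its binary digits vanish at all positions in $\{a+1,\dots,N\}$ other than the $n_i$. Let $v$ be the truncation of such a number after $N$ digits. Then $2^{-a}\Gamma(2^av)$ is the value of $g$ on some cell. At the centre $\xi$ of that cell,

$$\phi(v,\xi)=-2^{\nu-2N},\qquad|v-u_1|^2\le2^{-2N}.$$

Let $Y$ be the set of numbers that are $\nu$-admissible for infinitely many $\nu$ and never satisfy (18) on a cell. By Lemma 6, all points of $H\big(Y\times(0,1)^{m-1}\big)$ are exceptional values. It remains to estimate the size of $Y$.

*Dimension.* Consider the numbers that, for every $\nu$, are $\nu$-admissible and have the digits $1,0$ at the positions $N_\nu+1,N_\nu+2$. For such a number, $2^{-a}\Gamma(2^au_1)$ is at distance at least $2^{-N-2}$ from every multiple of $2^{-N}$. So (18) fails, and the number belongs to $Y$.

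The Hausdorff dimension of a set defined by prescribing binary digits equals the lower density of the free positions [1, Chapter 1]. By (17), for $a_\nu<j\le N_\nu$ the number of free positions up to $j$ is at least

$$\min\Big\{j,\ \frac{N_\nu}{s_\nu-1}+\frac{d(j+N_\nu)}{s_\nu}\Big\}-N_{\nu-1}-4\ \ge\ \Big(\min\{1,\gamma(s_\nu)\}-\frac1\nu\Big)j .$$

All positions from $N_\nu+3$ to $a_{\nu+1}$ are free. Hence $\dim Y\ge\min\{1,\gamma(s)\}$. Since $H$ is linear and injective, the first assertion follows.

*Measure.* If $s<s_*$, then $\gamma(s_\nu)>1$, and (17) shows that the $n_i$ are all the integers $a+2,\dots,N$. A number is then $\nu$-admissible whenever its digit at position $a_\nu+1$ vanishes. Almost every number has this property for infinitely many $\nu$.

The function $g$ takes $2^{N-a-1}$ values on the cells. For each of them, the set of $u_1\in[0,1]$ satisfying (18) has measure at most $C2^{a-N-2\nu}$, where $C$ depends only on $\Gamma$. Stage $\nu$ thus removes measure at most $C4^{-\nu}$. After omitting finitely many initial stages, $Y$ has positive measure. □

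**EXAMPLE 1.** The bound in the second part of Corollary 1 is attained by polynomial data. Take $\phi=(u_1-\frac12)\xi_1/(2m)$ in (16). By Lemma 6, all points of $H\big(\{\frac12\}\times(0,1)^{m-1}\big)$ are exceptional, and this set has dimension $Q-2$.

**EXAMPLE 2.** The phenomenon of Theorem 2 also occurs with smooth data. Add a variable $t$, and minimize $Hu+te$ subject to $(u,\xi)\in[0,1]^n$, $\psi\pm w\le t$ and $t\le1$. The objectives are linear, and the constraints are $C^s$ and satisfy the Mangasarian–Fromovitz condition. The new image contains $\Phi(F)$ and is contained in $\Phi(F)+\mathbb R^Q_+$. By Lemma 1, every exceptional value of (16) remains exceptional.

**EXAMPLE 3.** Assumption 2 cannot be omitted. Take $\phi$ from Theorem 2 with $s<s_*$. The compact set

$$\{(u,t):u\in[0,1]^m,\ \min_\xi\phi(u_1,\xi)\le t\le0\}$$

equals $\{f\le0\}$ for some nonnegative $C^\infty$ function $f$. For the objectives $Hu+te$, the proof of Lemma 6 shows that the exceptional values have positive $(Q-1)$-dimensional measure.

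**EXAMPLE 4.** Properness cannot be omitted from Theorem 1. Let $\omega\ge0$ be a $C^\infty$ function whose zeros in $[0,1]$ form a nowhere dense set of positive measure. Minimize $\big(x_1,-\int_0^{x_1}\omega\big)$ over $[0,1]^2$. Every feasible point is a Pareto point. Those with $x_1>0$ and $\omega(x_1)=0$ violate (1), so they yield no saddle point. Their values form a set of positive length.

## 6. Conclusion

For piecewise $C^s$ programs with $2\le Q\le n$ that satisfy Assumptions 1–3, the stability hypothesis of [8, Theorem 5] holds automatically at every proper Pareto point whose value avoids a set of dimension at most $Q-2+\min\{1,\gamma(s)\}$. This dimension is attained, and improper points never yield saddle points. The exceptional values are always null for $(Q-1)$-dimensional measure when $s>s_*$, and need not be when $s<s_*$. For two objectives and two variables, the threshold is $s_*=2+\sqrt2$.

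The result does not decide whether a prescribed point yields a saddle point, and it is informative only when the set of proper Pareto values is larger than the exceptional bound. We have not settled the measure of the exceptional set at $s=s_*$. The exact dimension for the narrower class in which objectives and constraints are themselves $C^s$ also remains open: Example 2 attains our lower bound with one additional variable.
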